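# On the number of preemptions in deterministic multi-armed bandits with multiple plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an optimal strategy must interrupt a project in a discounted deterministic bandit with $m$ plays per period. Suppose that each of $n>m$ projects pays a constant nonnegative reward for finitely many plays. We show that the worst case over rewards, durations and discount factors is exactly $v(n,m)-(n-m)$, where $v(n,m)$ is the largest possible number of crossings of $n$ lines that have exactly $m-1$ lines above them. For $n=2m$ this is the maximum number of halving lines of $2m$ points, minus $m$. It remains at least $m\,e^{\Omega(\sqrt{\log m})}$ for every fixed discount factor. For finite nonnegative reward sequences with $N$ constant stretches in all, $O(Nn^{1/3})$ preemptions suffice. Over such instances with $m=n-1$, the worst case has order exactly $N\alpha(N)$, where $\alpha$ is the inverse Ackermann function. Finally, the lower bound $v(n,m)-(n-m)$ extends to parallel queues with geometric service times as the discount factor tends to one.

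**Key words:** Multi-armed bandits, multiple plays, preemption, halving lines

## 1 Introduction

In a multi-armed bandit with multiple plays, $n$ projects share $m$ processors. A project advances and pays a reward only while it is operated, and it cannot use two processors at once. Rewards in period $t$ are discounted by $\beta^t$, $0<\beta<1$. For $m=1$ it is optimal to operate a project of largest Gittins index (Gittins (1979)). For $m>1$ the rule that operates the $m$ projects of largest index can fail.

Pandelis and Teneketzis (1999) proved that this rule is optimal when the indices of different projects are well separated. They use concave envelopes to pass to a deterministic problem in which a project is a sequence of jobs, and job $k$ pays a constant $C_k$ per period of processing. Their condition is

$$C_k(1-\beta)\ge C_l\quad\text{whenever } C_k>C_l \text{ and } k,l \text{ belong to different projects.}\tag{1}$$

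If the rewards are distinct and decrease along each project, the index rule never interrupts a job. Under (1), therefore, no preemption is needed. We ask how many preemptions are needed when (1) is dropped. It is not evident that there is any bound independent of the processing times, since jobs might trade a processor back and forth.

Other work on multiple plays has concentrated on approximately optimal policies (see Whittle (1988), Glazebrook and Wilkinson (2000), and Brown and Smith (2020)). In scheduling theory preemptions have been counted for other criteria. None is needed to minimize the weighted completion time of independent jobs on identical machines (McNaughton (1959)), and Chen et al. (2015) study their number under precedence constraints. We know of no earlier bounds for the bandit criterion.

The answer is a classical quantity of discrete geometry. With one job per project, $2m$ projects and $m$ processors, the worst case over all data is exactly $h(2m)-m$. Here $h(2m)$ is the maximum number of halving lines of $2m$ points, introduced by Lovász (1971) and Erdős et al. (1973). Theorem 1 gives the corresponding identity for all $m<n$.

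Condition (1) ties the rewards to the discount factor, and neither ingredient alone keeps the number of preemptions linear. If $m$ is a power of 3, any $2m$ distinct positive rewards force $m\log_3m$ preemptions for suitable processing times and $\beta$ near one (Theorem 2). Any fixed $\beta$, however small, allows $m\,e^{\Omega(\sqrt{\log m})}$ preemptions for suitable rewards and processing times (Theorem 3). The second statement needs a new construction, because a fixed discount factor samples a set of lines only at the abscissas $1,\beta,\beta^2,\ldots$.

Several of our tools are borrowed. Pricing the jobs is ordinary linear programming duality. Similar prices appear as scarcity rents in resource extraction with capacity limits (Holland (2003)) and as weights of power diagrams (Aurenhammer et al. (1998)). Eppstein (1998) related parametric matroid optimization to $k$-sets and to envelopes of segments, and we adapt his replacement of a segment by three lines. Theorem 2 adapts the recursion in Erdős et al. (1973). Theorem 3 uses the idea of Tóth (2001) and Nivasch (2008) of doubling exchanges by means of a few intermediaries.

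Section 2 relates optimal strategies to lines and derives the exact count. Section 3 treats prescribed rewards and prescribed discount factors, and Section 4 treats projects with several jobs. Section 5 gives an application to stochastic queues, and Section 6 concludes.

## 2 The deterministic problem and its worst case

### 2.1 Problem formulation

**Problem Q1.** There are $n$ projects and $m$ processors. Each project is a nonempty finite sequence of jobs that must be processed in order, and there are $N$ jobs in all. Job $k$ needs $X_k\ge1$ periods of processing and pays $C_k\beta^t$, $C_k\ge0$, if it is processed in period $t$. A strategy $\pi$ chooses for $t=0,1,\ldots$ a set $S_t$ of at most $m$ jobs from different projects, and eventually completes every job. The objective is to maximize

$$V(\pi)=\sum_{t\ge0}\sum_{k\in S_t}C_k\beta^t .$$

**Problem Q2.** This is Problem Q1 with one job in each project.

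Problem Q1 is the finite version of problem P3 of Pandelis and Teneketzis (1999), except that rewards need not decrease along a project. It therefore covers all finite nonnegative reward sequences.

A *run* of a job is a maximal set of consecutive periods in which it is processed. The number of *preemptions* is the total number of runs minus $N$. For an instance of Q2, consider the least number of preemptions made by an optimal strategy. Let $P_\beta(n,m)$ be the supremum of this number over instances with discount factor $\beta$, $m$ processors and at most $n$ projects.

Nonvertical lines are in *general position* if no two are parallel and no three are concurrent. An *$m$-vertex* is a crossing point with exactly $m-1$ lines strictly above it. Let $v(n,m)$ be the maximum number of $m$-vertices of $n$ lines in general position.

We call the $m$ highest lines at an abscissa the *top set*. It changes exactly at the $m$-vertices, where one line leaves and one enters. Thus $v$ such vertices cut the axis into $v+1$ intervals with constant top set, and the lines make $m+v$ stays in the top set in total.

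A *halving line* of $2m$ points, no three collinear, passes through two of the points and has $m-1$ on each side. Associate the line $u\mapsto Cu-b$ with the point $(C,b)$. The crossing of two lines corresponds to the line through the two points, and lines above the crossing correspond to points below that line. Any point set can be rotated to have distinct abscissas, so

$$v(2m,m)=h(2m).\tag{2}$$

### 2.2 Preliminaries

Suppose that functions $\ell_k(t)=C_k\beta^t-b_k$ are divided into projects. We call them lines, since they are linear in $u=\beta^t$. In period $t$ the *line rule* represents each project by its highest line, takes the $m$ highest representatives, and selects those that are positive.

**Lemma 1.** *Let all $C_k,b_k>0$. Suppose that at each $t=0,1,\ldots$ the values $\ell_k(t)$ are nonzero and the positive ones are distinct. Let $X_k$ be the number of periods in which the line rule selects $k$. Delete the lines with $X_k=0$ and any empty projects, and order each project by decreasing $C_k$. Then the line rule is the unique optimal strategy for the resulting instance of Q1.*

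*Proof.* Every line is eventually negative, so $X_k$ is finite. The slope $C_k$ of a project's highest line cannot increase with $t$, so the line rule respects the order of the jobs. Every strategy satisfies

$$V(\pi)=\sum_k b_kX_k+\sum_{t\ge0}\sum_{k\in S_t}\ell_k(t).\tag{3}$$

In each period, the set selected by the line rule is the unique maximizer of the inner sum among sets of at most $m$ jobs from different projects. ■

**Lemma 2.** *Let lines with arbitrary real coefficients be divided into at least $m$ projects, and let their values be distinct at $t=0,\ldots,T$. Then there is an instance of Q1 whose unique optimal strategy selects the $m$ highest representatives in each period $t\le T$ and then stops. Its jobs are the lines selected at least once, and its rewards are positive and decrease along each project.*

*Proof.* Add $K(\beta^t-\beta^{T+1/2})$ to every line. This does not change their order. For large $K$ all coefficients $C_k,b_k$ are positive, and all lines are positive for $t\le T$ and negative for $t\ge T+1$. Now apply Lemma 1. ■

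The next lemma goes in the opposite direction. Given a strategy that finishes within $T$ periods, partition $\{0,\ldots,T-1\}$, separately for each project, into consecutive intervals $I_k$, one per job, such that $k$ is processed only during $I_k$. Job $k$ is *current* at $t$ if $t\in I_k$.

**Lemma 3.** *Every instance of Q1 with $m<n$ has an optimal strategy that finishes within $T=\sum_kX_k$ periods and has the following property. There are numbers $u_0>\cdots>u_{T-1}$ and lines $L_k(u)$ in general position, with distinct values at each $u_t$, such that between its first and last periods of processing, job $k$ is processed at $t$ if and only if $L_k(u_t)$ is among the $m$ largest values of the current jobs.*

*Proof.* Deleting a period in which nothing is processed does not decrease the reward. We may therefore consider only the finitely many strategies that finish within $T$ periods. Their rewards are distinct polynomials in $(\beta,C)$. Hence there are data $(\beta',C')$ arbitrarily close to $(\beta,C)$, with all $C'_k>0$, for which the optimal strategy $\pi$ is unique. If the data are close enough, $\pi$ is also optimal for $(\beta,C)$.

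Fix the intervals $I_k$ for $\pi$, put $u_t=(\beta')^t$, and consider the linear program

$$\max\sum_k\sum_{t\in I_k}C'_ku_tz_{kt}\quad\text{subject to}\quad\sum_{t\in I_k}z_{kt}=X_k,\quad\sum_{k:\,t\in I_k}z_{kt}\le m,\quad0\le z_{kt}\le1 .$$

This is a capacitated transportation problem, so its vertices are integral. Its integral points are strategies, so $\pi$ is its only optimal solution.

By strict complementarity (Goldman and Tucker (1956)), some optimal dual solution has a positive multiplier on exactly those inequalities that are tight at $\pi$. Let $b_k$ and $\lambda_t\ge0$ be the multipliers of the first two groups of constraints, and put $L_k(u)=C'_ku-b_k$. For $t\in I_k$ we obtain

$$L_k(u_t)>\lambda_t\ \text{ if } k\in S_t,\qquad L_k(u_t)<\lambda_t\ \text{ if } k\notin S_t,\tag{4}$$

and $\lambda_t=0$ if $|S_t|<m$. A small perturbation of the lines preserves (4) and gives general position and distinct values.

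By (4), a processed job is among the $m$ highest current jobs. Suppose that $k$ is current and unprocessed at $t$, and is processed at some $t'>t$. Then $\lambda_t>L_k(u_t)>L_k(u_{t'})>0$. So $m$ jobs are processed at $t$, and all of them lie above $k$. ■

**Lemma 4.** *Suppose that $n>m$ lines in general position, with positive slopes $C_1,\ldots,C_n$, have $v$ $m$-vertices. For every $\beta$ sufficiently close to 1 there is an instance of Q2, with distinct rewards taken from $C_1,\ldots,C_n$, whose unique optimal strategy makes at least $v-(n-m)$ preemptions. If $n=2m$, all the $C_i$ occur.*

*Proof.* Write the lines as $C_ix-y_i$. Choose $0<\eta<\frac12\min_iC_i$ and set

$$L_i(u)=C_i\left(u-\tfrac12\right)-\varepsilon y_i+\eta=C_iu-b_i,\qquad u_*=\tfrac12-\frac{\eta}{2\max_iC_i}.\tag{5}$$

Since $L_i(\frac12+\varepsilon x)=\eta+\varepsilon(C_ix-y_i)$, these lines also have $v$ $m$-vertices. For small $\varepsilon>0$ all $b_i$ are positive, all lines are positive on $[u_*,1]$, and all crossings have abscissas in $(u_*,1)$.

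The $m$-vertices cut $(u_*,1)$ into $v+1$ open intervals. For $\beta$ close to 1, each interval contains a power of $\beta$. After a small perturbation of the $b_i$, Lemma 1 applies. The optimal strategy passes through all $v+1$ top sets in order, so it has at least $m+v$ runs. There are at most $n$ jobs, which gives the bound.

The first top set consists of the $m$ largest slopes and the last of the $m$ smallest. For $n=2m$, therefore, no line is deleted. ■

### 2.3 The exact number of preemptions

**Theorem 1.** *Let $1\le m<n$. For every $\beta\in(0,1)$,*

$$P_\beta(n,m)\le v(n,m)-(n-m),$$

*and equality holds for all $\beta$ sufficiently close to 1, depending on $n$ and $m$. In particular,*

$$\max_\beta P_\beta(2m,m)=h(2m)-m .$$

*Proof.* Consider an instance with $n'\le n$ projects. If $n'\le m$, no preemption is needed. Otherwise take the strategy of Lemma 3. All jobs are always current, so different runs of a job belong to different stays of its line in the top set. There are thus at most $m+v(n',m)$ runs, and at most $v(n',m)-(n'-m)$ preemptions.

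This expression vanishes at $n'=m$ and is nondecreasing in $n'$. To see the latter, add a line of largest slope that passes below all existing crossings. The old $m$-vertices survive. The new line is lowest on the far left and highest on the far right, so it creates another $m$-vertex. This proves the inequality.

For equality, take $n$ lines with $v(n,m)$ $m$-vertices, add a common linear function to make the slopes positive, and apply Lemma 4. The last assertion follows from (2). ■

### 2.4 Discussion

The index rule ranks jobs by $C_k$. The line rule ranks them by $C_k\beta^t-b_k$, where the price $b_k$ accounts for the finite supply of job $k$. Two jobs change places only once, but a job can be pushed out of the top set and pulled back by many different rivals.

Theorem 1 is an identity, so bounds transfer in both directions. Ábrego et al. (2012) give $h(2m)=22,27,33,38$ for $m=7,8,9,10$. The worst cases are therefore exactly $15,19,24,28$ preemptions. In general $h(2m)$ lies between $m\,e^{\Omega(\sqrt{\log m})}$ (Tóth (2001)) and $O(m^{4/3})$ (Dey (1998)). A recent preprint (OpenAI (2026)) lowers the exponent $4/3$ by an unspecified positive constant.

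The first example below illustrates the line rule. The second shows why $P_\beta$ refers to a best choice among optimal strategies.

**Example 1.** Let $n=3$, $m=2$ and $\beta=1/2$. The rewards are $120,100,80$, and each job needs two periods. With prices $31,24,12$, the lines take the values $(89,76,68)$, $(29,26,28)$ and $(-1,1,8)$ at $t=0,1,2$, and are negative afterwards. By Lemma 1 the unique optimal strategy is $\{1,2\},\{1,3\},\{2,3\}$. It earns $365$ and makes $v(3,2)-1=1$ preemption. The index rule earns $360$.

**Example 2.** Three jobs have equal positive rewards and length $2X$, and $m=2$. Every strategy that keeps both processors busy for the first $3X$ periods is optimal. Cycling through the three sets of Example 1 makes a number of preemptions proportional to $X$. Using each set for $X$ consecutive periods makes only one.

## 3 Prescribed rewards or a prescribed discount factor

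### 3.1 Prescribed rewards

No separation of the rewards that is independent of $\beta$ can keep the number of preemptions linear.

**Theorem 2.** *Let $m=3^r$, and let $C_1,\ldots,C_{2m}$ be any distinct positive rewards. For every $\beta$ sufficiently close to 1 there are processing times for which the unique optimal strategy of Q2 makes at least $m\log_3m$ preemptions.*

*Proof.* By Lemma 4 and the duality in Section 2.1, it suffices to show that any $2\cdot3^r$ distinct numbers are the abscissas of a point set with no three points collinear and at least $(r+1)3^r$ halving lines. This is clear for $r=0$.

Assume it for $s=2\cdot3^r$ numbers, and split $3s$ given numbers into left, middle and right thirds. Choose $p$ between the first two groups and $q$ between the last two. Place the groups on the lines

$$y=0,\qquad y=x-p,\qquad y=\delta(q-x),$$

respectively. For small $\delta>0$, each of these lines strictly separates the other two groups.

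The ordinates in the three groups are zero, positive and negative, respectively. Hence, for each pair of groups, the third group lies strictly on one fixed side of all lines joining a point of the first to a point of the second. On the opposite side such a line has $i$ points of the first group and $j$ of the second, counted from a fixed end of each group. Every pair $(i,j)\in\{0,\ldots,s-1\}^2$ occurs once. The line is halving when $i+j=3s/2-1$, which has $s/2$ solutions. The three pairs of groups thus give $3s/2$ halving lines.

Now add to the ordinates in each group $\varepsilon$ times those supplied by the induction hypothesis. For small $\varepsilon>0$ the halving lines just found survive, and no three points are collinear. Each group is an affine image of its inductive set. Its own halving lines are close to the line on which it was placed, so they separate the other two groups and halve the whole set. The total is at least $3(r+1)3^r+3^{r+1}=(r+2)3^{r+1}$. ■

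### 3.2 A prescribed discount factor

Fix $\beta\in(0,1)$. In this subsection a line is any function $C\beta^t-b$ with real $C,b$. Linear combinations of lines are lines.

A *sweep* with $n$ steps, pace $H\ge1$ and start $s$, all integers, is the set of integer times $s\le t\le s+(n-1)H+1$. Its *counter* $f(t)=\lceil(t-s)/H\rceil$ rises from $0$ to $n$. Given $n$ lines with distinct values at these times, a line is *on* at $t$ if it is among the $f(t)$ highest. The *score* is the number of times, summed over the lines, that a line turns on or off between consecutive times of the sweep.

In a *descending sweep* the $n-f(t)$ highest lines are on instead. Negating all lines converts one kind of sweep into the other and preserves the score. Small perturbations also preserve scores, so we may always assume that the values are distinct on any given finite set of times.

**Lemma 5.** *Let $n_0(d)=1$ and $n_r(d)=24d^2n_{r-1}(4d)$. For all $r\ge0$ and $d\ge1$ there is an integer $H_r(d)$ with the following property. For any $d$ pairwise disjoint sweeps with $n=n_r(d)$ steps and a common pace $H\ge H_r(d)$, there are $n$ lines whose $d$ scores sum to at least $(4/3)^rnd$. The same holds for descending sweeps.*

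The proof uses two groups of blocks of nearly equal lines. The counter turns on the blocks of the first group. A block of the second group then overtakes them one at a time, and after each overtaking it is gradually turned off by lines that pass it from below. Most steps of the counter are thereby used twice.

*Proof.* By negation it suffices to treat ascending sweeps. For $r=0$ take one line and $H_0(d)=1$. For $r\ge1$ put

$$D=4d,\quad\nu=n_{r-1}(D),\quad G=H_{r-1}(D),\quad M=(\nu-1)G+2,$$

and $H_r(d)=\max\{G,DM+1\}$. Note that $n=D^2\nu+2dD\nu$.

*Step 1: the timetable.* Let the sweeps start at $s_1<\cdots<s_d$. In sweep $e$ we use the local time $\tau=t-w_e$, where $w_e=s_e+2(d-e)D\nu H$. For $1\le i,j\le D$ define

$$\rho_j=(j-1)(D+1)\nu H,\qquad\gamma_j=\rho_j+(D\nu-1)H+1,\qquad\delta_{ij}=\gamma_j+1+(i-1)M .$$

Let $F_{ij}$ be the ascending sweep with $\nu$ steps, pace $H$ and local start $\rho_j+(D-i)\nu H$. Let $E_{ij}$ be the descending sweep with $\nu$ steps, pace $G$ and local start $\delta_{ij}$. Since $DM\le H-1$,

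$$F_{ij}\subset[\rho_j,\gamma_j],\qquad E_{ij}=\{\delta_{ij},\ldots,\delta_{ij}+M-1\}\subset(\gamma_j,\ \rho_j+D\nu H].\tag{6}$$

Thus $F_{i1},\ldots,F_{iD}$ are pairwise disjoint, and so are $E_{1j},\ldots,E_{Dj}$. All of them lie inside sweep $e$, because

$$w_e-s_e+\rho_D+D\nu H\le\bigl(n-(D+1)\nu\bigr)H .$$

In particular, $w_1<\cdots<w_d$.

*Step 2: the lines.* Define

$$o_e=-\beta^{w_e},\qquad A_{ei}(t)=\beta^{\,t-w_e-(i-1)M},\qquad B_j=\beta^{\gamma_j+1/2}.$$

*Cluster* $e$ consists of $2D$ blocks of $\nu$ lines each.

- Block $A_i$ consists of the lines $o_e+\varepsilon A_{ei}+\varepsilon^2g$, where $g$ ranges over the lines supplied by the induction hypothesis for $F_{i1},\ldots,F_{iD}$ inside sweep $e$.
- Block $B_j$ consists of the lines $o_e+\varepsilon B_j+\varepsilon^2g$, where $g$ ranges over the lines supplied for $E_{1j},\ldots,E_{Dj}$ inside sweep $e$.

We add $D^2\nu$ *fan lines* $-\beta^{t-\varphi}$, one for each element $\varphi$ of

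$$\Phi=\{\delta_{ij}+pG+\tfrac12:\ 1\le i,j\le D,\ 0\le p<\nu\}.$$

This makes $n$ lines in all.

At integer times the fan lines and the constants $o_e$ have distinct values. For fixed $e$, so do the $A_{ei}$ and the $B_j$. We can therefore choose $\varepsilon>0$ so small that, throughout the $d$ sweeps, the lines are ordered lexicographically by their coefficients of $1,\varepsilon,\varepsilon^2$.

*Step 3: the order.* Consider sweep $e$. The clusters above cluster $e$ are those numbered $e+1,\ldots,d$, and they contain $2(d-e)D\nu$ lines. A fan line is above cluster $e$ exactly when $\varphi<\tau$. Hence the counter minus the number of lines above cluster $e$ is

$$c(\tau)=\lceil\tau/H\rceil-\#\{\varphi\in\Phi:\varphi<\tau\}.$$

If a block has $z$ lines of its own cluster above it and $0\le c(\tau)-z\le\nu$, then exactly its $c(\tau)-z$ highest lines are on.

Within the cluster, $A_D>\cdots>A_1$ and $B_1>\cdots>B_D$ at all times. Moreover,

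$$B_j\text{ is above }A_i\iff\tau\ge\delta_{ij}.\tag{7}$$

We examine the two kinds of smaller sweep.

*Case 1: $\tau\in F_{ij}$.* By (6), exactly $(j-1)D\nu$ elements of $\Phi$ are less than $\tau$. Hence

$$c(\tau)=(j-1)\nu+\lceil(\tau-\rho_j)/H\rceil .$$

By (6) and (7), the blocks above $A_i$ are $B_1,\ldots,B_{j-1}$ and $A_{i+1},\ldots,A_D$. The number of lines of $A_i$ that are on is therefore $\lceil(\tau-\rho_j)/H\rceil-(D-i)\nu$. This is the counter of $F_{ij}$.

*Case 2: $\tau\in E_{ij}$.* By (6), $\lceil\tau/H\rceil=(j-1)(D+1)\nu+D\nu$. The number of elements of $\Phi$ less than $\tau$ is $(j-1)D\nu+(i-1)\nu+\lceil(\tau-\delta_{ij})/G\rceil$. Hence

$$c(\tau)=(j+D-i)\nu-\lceil(\tau-\delta_{ij})/G\rceil .$$

By (7), the blocks above $B_j$ are $B_1,\ldots,B_{j-1}$ and $A_{i+1},\ldots,A_D$. The number of lines of $B_j$ that are on is therefore $\nu-\lceil(\tau-\delta_{ij})/G\rceil$, as the descending sweep $E_{ij}$ prescribes.

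*Step 4: the score.* Each of the $2dD$ blocks undergoes the $D$ sweeps for which it was chosen. The total score is therefore at least

$$2dD\cdot(4/3)^{r-1}\nu D=(4/3)^{r-1}\,32d^3\nu=(4/3)^rnd.\qquad■$$

**Theorem 3.** *For every $\beta\in(0,1)$ and every $m\ge1$,*

$$P_\beta(2m,m)\ \ge\ \frac m8\left(\frac43\right)^{\sqrt{\log_4m}}-\frac m4 .$$

*Proof.* The recursion gives $n_r(1)=6^r4^{r^2}$. Choose the largest $r$ such that $n:=n_r(1)\le m$. Then $m<n_{r+1}(1)<4^{(r+2)^2}$, so $r>\sqrt{\log_4m}-2$.

Apply Lemma 5 to a single sweep starting at $0$. Multiply its $n$ lines by a small positive constant and call them the inner lines. Add the $n$ lines

$$\beta^{\,t-jH-1/2}-1,\qquad0\le j<n .$$

At time $t$ of the sweep, $n-f(t)$ of these lie above all the inner lines and the rest lie below them. So an inner line is among the $n$ highest of the $2n$ lines exactly when it is on.

Every inner line starts off and ends on. The inner lines therefore turn off at least $((4/3)^r-1)n/2$ times, and each time they later turn on again.

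Replace every line by $p=\lfloor m/n\rfloor$ nearly equal lines, and add $m-pn$ distinct constant lines that stay above all the others during the sweep. There are now $m+pn\le2m$ lines. Apply Lemma 2 with one line per project. The unique optimal strategy makes at least $((4/3)^r-1)pn/2$ preemptions. The bound follows from $pn\ge m/2$ and $(3/4)^2>1/2$. ■

## 4 Projects with several jobs

We use three known results. Here $\alpha$ denotes the inverse Ackermann function.

(G1) Among $s$ segments in general position, the number of crossings with any one prescribed number of segments above them is $O(s^{4/3})$ (Dey (1998)).

(G2) A sequence over $s$ symbols with no equal neighbors and no subsequence $a,b,a,b,a$ with $a\ne b$ has length $O(s\alpha(s))$ (Hart and Sharir (1986)).

(G3) There are sets of $s$ segments whose lower envelope has $\Omega(s\alpha(s))$ pieces, with consecutive pieces lying on different segments (Wiernik and Sharir (1988)).

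**Theorem 4.** *The following hold with absolute implied constants.*

*(i) Every instance of Q1 has an optimal strategy with $O(Nn^{1/3})$ preemptions.*

*(ii) Every instance of Q1 with $m=n-1$ has an optimal strategy with $O(N\alpha(N))$ preemptions.*

*(iii) For large $n$, and $\beta$ sufficiently close to 1 depending on $n$, there is an instance with $m=n-1$ whose unique optimal strategy makes $\Omega(n\alpha(n))$ preemptions. Each of its projects has at most three jobs, with decreasing rewards.*

*Proof.* We may assume $m<n$. For (i) and (ii) take the strategy and the lines of Lemma 3.

(i) Whenever the current job of a project changes between $t$ and $t+1$, choose a cut point in $(u_{t+1},u_t)$. Choose these $N-n$ points distinct and away from all crossings. Restrict each $L_k$ to the part of $[u_{T-1},u_0]$ delimited by its cut points. Each project then has one segment above every abscissa other than a cut point.

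By Lemma 3, a preemption of $k$ forces its segment to leave the top set at an interior point. This happens either at a crossing with $m-1$ segments above it, or at a cut point of another project. Each such event removes at most one segment in this way.

Divide $[u_{T-1},u_0]$ into at most $N/n$ intervals, each with at most $n$ cut points. Each interval meets at most $2n$ segments, so by (G1) it contains $O(n^{4/3})$ of the relevant crossings. The number of preemptions is at most $N+(N/n)\,O(n^{4/3})$.

(ii) Let $k(t)$ be the current job with the lowest line at $u_t$. If $k$ is preempted after period $t$, Lemma 3 gives $k(t+1)=k\ne k(t)$. It therefore suffices to bound the number of changes of $k(t)$.

Suppose that $k(t)$ has a subsequence $a,b,a,b,a$. Both jobs are current at the three middle times, because $I_a$ and $I_b$ are intervals. Their lines then cross twice, which is impossible. After merging equal neighbors, (G2) gives the bound.

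(iii) Take $n$ segments as in (G3), with abscissas rescaled into $(0,1)$. Choose a point $x_j$ under each of the $R=\Omega(n\alpha(n))$ pieces of the envelope, avoiding endpoints and crossings.

Give project $i$ three lines: the line containing segment $i$, a steep decreasing line through its left endpoint, and a steep increasing line through its right endpoint. Their maximum agrees with the segment on its range. If the two extra lines are steep enough, this maximum exceeds all segments at every $x_j$ outside that range. Hence, near each $x_j$, the lowest representative belongs to the project of the lowest segment.

For $\beta$ close to 1, each of these disjoint neighborhoods contains a power of $\beta$. Perturb the lines slightly and apply Lemma 2, with $T$ large enough to include these powers. The idle project changes at least $R-1$ times, and every change ends a run. There are at most $3n$ jobs, so there are at least $R-1-3n$ preemptions. ■

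Parts (ii) and (iii) show that, over instances with at most $N$ jobs and one more project than processors, the worst case is $\Theta(N\alpha(N))$.

## 5 An application: Parallel queues with geometric service times

Consider $n$ queues without arrivals and $m<n$ servers, with at most one server per queue. Servers may idle. A period of service at a nonempty queue $j$ completes a customer with probability $\mu_j\in(0,1]$, independently of the past. Each customer in queue $j$ costs $\kappa_j$ per period. Minimizing the expected discounted cost is equivalent to maximizing the expected reward $V(\pi)$ when a completion at queue $j$ in period $t$ pays $\kappa_j\beta^t$.

Under their separation condition, Pandelis and Teneketzis (1999) found that it is optimal to serve the queues exhaustively. We count an *interruption* whenever a queue is served in one period, remains nonempty, and is not served in the next. If all $\mu_j=1$, this is Problem Q2 and Theorems 1–3 apply. The lower bound of Theorem 1 also survives random service.

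**Theorem 5.** *Fix $m<n$ and $\mu_1,\ldots,\mu_n\in(0,1]$. There are holding costs, a constant $c>0$, and initial queue lengths depending on $\beta$, such that the following hold as $\beta\to1$.*

*(i) Every optimal policy makes at least $v(n,m)-(n-m)$ interruptions with probability $1-O(\sqrt{1-\beta})$.*

*(ii) For $\beta$ close enough to 1, every policy that always makes fewer interruptions earns at most $1-c$ times the optimal reward.*

*The constants may depend on $n$, $m$ and the $\mu_j$.*

*Proof.* Put $\Lambda=1/(1-\beta)$ and $v=v(n,m)$. Take lines $L_j(u)=C_ju-b_j$ as in (5), with $v$ $m$-vertices. Let $U_t$ maximize $\sum_{j\in U}L_j(\beta^t)$ over $|U|\le m$, and let $X_j$ be the number of $t$ with $j\in U_t$. Since $b_j>0$, we have $X_j=O(\Lambda)$. Set

$$\kappa_j=C_j/\mu_j,\qquad q_j=\lfloor\mu_jX_j\rfloor,\qquad R^*=\sum_t\sum_{j\in U_t}C_j\beta^t=\Theta(\Lambda),$$

where $q_j$ is the initial length of queue $j$.

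For any policy, let $S_t$ be the set of nonempty queues served at $t$. Then $V(\pi)=E\sum_t\sum_{j\in S_t}C_j\beta^t$. At most $q_j$ customers leave queue $j$, so the expected number of $t$ with $j\in S_t$ is at most $q_j/\mu_j\le X_j$. As in (3), we obtain

$$V(\pi)\le R^*-E\sum_t\Delta_t,\qquad\Delta_t=\sum_{j\in U_t}L_j(\beta^t)-\sum_{j\in S_t}L_j(\beta^t)\ge0 .\tag{8}$$

Let $\sigma_j$ be the total service requirement of queue $j$. It has mean $X_j-O(1)$ and variance $O(\Lambda)$. The policy that serves the nonempty queues in $U_t$ earns at least

$$R^*-\sum_jC_jE(X_j-\sigma_j)^+=R^*-O(\sqrt\Lambda).\tag{9}$$

By (8) and (9), every optimal policy satisfies $E\sum_t\Delta_t=O(\sqrt\Lambda)$.

Choose a closed interval of positive length inside each of the $v+1$ intervals in the proof of Lemma 4. By compactness there is $c_1>0$ such that $\Delta_t\ge c_1$ whenever $\beta^t$ lies in one of them and $S_t\ne U_t$. For some $c_2>0$ and all $\beta$ close to 1, each of them contains at least $c_2\Lambda$ powers of $\beta$.

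If $S_t=U_t$ at least once in every interval, there are at least $m+v$ service runs, and hence at least $v-(n-m)$ interruptions. So every sample path with fewer interruptions has $\sum_t\Delta_t\ge c_1c_2\Lambda$. Markov's inequality now gives (i), and (8) and (9) give (ii). ■

## 6 Conclusions

Without separation of the indices, optimal strategies for deterministic bandits with multiple plays can reproduce the sequence of top sets of any arrangement of lines. For one job per project this identifies the worst-case number of preemptions exactly, although its order of growth is that of the planar $k$-set problem, which we do not determine. For several jobs per project and $m=n-1$, the order is $N\alpha(N)$.

Two questions remain. We do not know whether $P_\beta(2m,m)$ for a fixed $\beta$ has the same order as $h(2m)$. For random service times we have proved only a lower bound, and we do not know whether, with distinct indices, the expected number of interruptions can be bounded independently of the queue lengths and the discount factor.
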